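# The Multilevel Bootstrap Particle Filter over Long Horizons: Sharp Limit Theorems and Stability at Linear Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heine and Burrows proved a strong law of large numbers and a central limit theorem for the multilevel bootstrap particle filter at a fixed time. We determine exactly how far in time these results extend when the signal is strongly mixing and the likelihood approximations are not monotone in the level. Uniformly in time, the error is within Kolmogorov distance $O(N^{-1/2})$ of an explicit ratio of Gaussian variables, where $N$ is the sample size. For ergodic data the error is therefore asymptotically normal before a critical time $\log N/(2\alpha)$, and asymptotically Cauchy and of order one after it. We then prove, under strong mixing and uniform likelihood bounds, the conjecture of Heine and Burrows that sampling from the marginal predictive measure restores convergence uniformly in time. Finally, we reduce the cost of this modification from quadratic to linear.

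## 1. Introduction

Particle filters [12] need one likelihood evaluation per particle and time step, and these evaluations can dominate the cost. The multilevel bootstrap particle filter (MLBPF) of Heine and Burrows [14] weights most particles with a cheap approximate likelihood. The remaining particles are weighted with differences between successive approximations, so some weights are negative.

The main results of [14] are a strong law of large numbers and a central limit theorem at each fixed time, without a rate or a formula for the variance. Its concluding section reports that negative particles accumulate in long simulations and leaves the long term behaviour open. It conjectures that a modified sampling step of cost $O(N^2)$ gives long term stability, and asks whether this cost can be reduced. It also notes that no multilevel complexity theorem is available.

The long term behaviour turns out to be governed by one deterministic quantity, the mean sign $\rho_n$ defined in (1). We prove the following.

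- MLBPF is consistent up to time $T_N$ if and only if $N\rho_{T_N}^2\to\infty$. There is also a necessary and sufficient condition for almost sure convergence (Theorem 1).
- Up to $O(N^{-1/2})$, uniformly in $n$, the error has the law of $W_1/(\sqrt N\rho_n+W_0)$ for an explicit Gaussian vector $(W_0,W_1)$ (Theorem 2).
- The modification conjectured in [14] converges at rate $N^{-1/2}$ uniformly in time, with no added safeguard (Theorem 3).
- A version of it has linear cost and attains the usual multilevel error bound uniformly in time (Theorem 4).

The statements that are uniform in time assume a strongly mixing signal, together with conditions on the likelihoods given in Sections 2.1 and 5. At a fixed time, Theorem 2 needs no mixing.

### 1.1. Formal problem statement

The signal $(X_n)_{n\ge0}$ is a Markov chain on a measurable space $\mathbb X$, with initial law $\pi_0$ and kernel $K$. The observations are fixed, except in Corollary 2, and $g_n$ is the likelihood at time $n$. The filter and prediction filter satisfy
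$$\widehat\pi_n(\varphi)=\pi_n(g_n\varphi)/\pi_n(g_n),\qquad \pi_{n+1}=\widehat\pi_nK .$$
We are given approximations $g_n^0,\dots,g_n^L=g_n$. With $g_n^{-1}=0$, put
$$\Delta g_n^\ell=g_n^\ell-g_n^{\ell-1},\qquad h_n=\sum_{\ell=0}^L|\Delta g_n^\ell|\ge g_n,\qquad \rho_n=\frac{\mathbb E\prod_{p=0}^ng_p(X_p)}{\mathbb E\prod_{p=0}^nh_p(X_p)} .\tag{1}$$
Let $\eta_n$ and $\widehat\eta_n$ be the prediction filter and filter for the likelihoods $(h_n)$. Our aim is to describe the error in estimating $\widehat\pi_n(\varphi)$ jointly in $n$ and $N$.

We write $\|\cdot\|$ for the supremum norm of a function, the total variation norm of a measure and the operator norm of a matrix. The $L^r$ norm is $\|\cdot\|_r$, and $d_K(U,V)=\sup_t|\mathbb P(U\le t)-\mathbb P(V\le t)|$. Throughout, $\varphi$ is measurable with $\|\varphi\|\le1$. A ratio whose denominator vanishes may be given any value.

### 1.2. Literature review and the organisation of the paper

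Multilevel Monte Carlo is due to Heinrich [15] and Giles [11]. The multilevel particle filter of [18] couples filters for different discretisations of the signal and does not propagate signs. We know of no analysis of the long term behaviour of MLBPF beyond the discussion in [14].

For positive weights, time uniform error bounds under mixing go back to Del Moral and Guionnet [5]. Lemmas 1(a,b) and 2 below are versions of their argument; see also [3]. Weaker assumptions are treated in [9, 23] and recently in [4]. Del Moral and Tindel [6] proved a Berry–Esseen theorem at a fixed time. None of these results covers a signed estimator whose denominator tends to zero.

Exponential decay of a mean sign is the sign problem of quantum Monte Carlo [21]. In that field, Hatano [13] described the non-Gaussian law of the resulting ratio estimates; see also [7]. Theorem 2 proves such a description for an interacting particle system, with an error bound that is uniform in time.

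Working with the marginal predictive mixture is the idea of the marginal particle filter [19]. Our linear cost algorithm combines rejection sampling from signed mixtures [2], backward sampling by rejection [8], and Huber's Bernoulli factory [16]. Bernoulli factories were connected to sign problems in [17] and used for resampling in [20]. A different treatment of negative weights in particle filters is given in [10].

Section 2 recalls MLBPF and states the assumptions. Sections 3 and 4 contain the strong law and the central limit theorem. Section 5 treats the stable algorithms, and Section 6 concludes. Two published results that we use are stated in the Appendix.

## 2. Multilevel Bootstrap Particle Filter

### 2.1. Algorithm

Fix positive integers $c_0,\dots,c_L$ with sum $\bar c$. Partition $\{1,\dots,S\}$, where $S=\bar cN$, into sets $P_\ell$ of size $N_\ell=c_\ell N$.

**Algorithm 1 (MLBPF [14]).** Draw $\xi_0^i\sim\pi_0$ independently and set $w_0^i=1$. For $n\ge0$:

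1. Set $\widetilde w_n^i=N_\ell^{-1}\Delta g_n^\ell(\xi_n^i)\,w_n^i$ for $i\in P_\ell$.
2. Independently for each $i$, draw $j$ with probability proportional to $|\widetilde w_n^j|$, and set $(\widehat\xi_n^i,\widehat w_n^i)=(\xi_n^j,\operatorname{sgn}\widetilde w_n^j)$.
3. Independently for each $i$, draw $\xi_{n+1}^i\sim K(\widehat\xi_n^i,\cdot)$ and set $w_{n+1}^i=\widehat w_n^i$.

The estimate is $\widehat\pi_n^N(\varphi)=\sum_i\widehat w_n^i\varphi(\widehat\xi_n^i)\big/\sum_i\widehat w_n^i$.

**Remark 1.** In [14] the new sign is written as the sign of the total weight at the selected location. The two rules agree when the particles are distinct, and step 2 is the rule used in the proofs there.

The first assumption is always in force. The condition $g_n^0>0$ only ensures that the resampling is defined.

**Assumption 1.** Each $g_n^\ell$ is bounded and measurable, $g_n>0$ and $g_n^0>0$.

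**Assumption 2.** There are a probability measure $\nu$ and $\varepsilon\in(0,1)$ such that $K(x,dy)=k(x,y)\nu(dy)$, $\pi_0\ll\nu$, and both $k$ and $d\pi_0/d\nu$ take values in $[\varepsilon,1/\varepsilon]$.

Under Assumption 2, define
$$\beta_n=\frac{\sup h_n}{\inf g_n},\qquad \delta_n=1-\frac{\nu(g_n)}{\nu(h_n)} .$$
Thus $\delta_n=0$ exactly when $g_n^0\le\dots\le g_n^L$ holds $\nu$-a.e., in which case no sign changes at time $n$. For $A\ge1$, call a time $T$ **$A$-regular** if
$$\beta_p\le A(1+T-p)^A\quad\text{and}\quad\sum_{q=p}^T\delta_q\ge\frac{T-p}A-A\qquad\text{for all }0\le p\le T.\tag{2}$$
If $\sup_n\beta_n<\infty$ and $\inf_n\delta_n>0$, then all times are $A$-regular for a single $A$. The extra room in (2) accommodates unbounded observations, as in Corollary 2.

The positive constants $C,c$ may change from line to line. Unless stated otherwise, they depend only on $\varepsilon$, $A$, $(c_\ell)$ and, when $\varphi$ is assumed nonconstant, $\operatorname{Var}_\nu(\varphi)$.

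### 2.2. Particle schemes

One representation covers all the algorithms in this paper. A *scheme* on a measurable space $\mathsf Z$ consists of:

- bounded signed kernels $Q_p^\ell$ whose sum $Q_p=\sum_\ell Q_p^\ell$ is nonnegative;
- probability measures $\lambda_p$ with $\lambda_{p+1}=\lambda_pQ_p$;
- particles $Z_p^1,\dots,Z_p^S$, adapted to a filtration $(\mathcal F_p)$, that are iid with law $\lambda_p^N$ given $\mathcal F_{p-1}$, where $\lambda_0^N=\lambda_0$.

Write $Q_{p,m}=Q_p\cdots Q_{m-1}$ and $e_p=\lambda_p^N-\lambda_p$, and define the random signed measures
$$m_p=\sum_\ell\frac1{N_\ell}\sum_{i\in P_\ell}Q_p^\ell(Z_p^i,\cdot),\qquad U_p=m_p-\lambda_p^NQ_p,\qquad R_p=m_p(1)\lambda_{p+1}^N-m_p .$$
These definitions give
$$e_{p+1}=e_pQ_p+U_p+R_p-(m_p(1)-1)\lambda_{p+1}^N,\qquad m_p(1)-1=e_p(Q_p1)+U_p(1).\tag{3}$$
Given $\mathcal F_{p-1}$, the variable $U_p(F)$ is a sum of independent centred terms. By Hoeffding's inequality,
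$$\|U_p(F)\|_r\le C\sqrt{r/N}\,\max_\ell\|Q_p^\ell F\|,\qquad r\ge1.\tag{4}$$

To represent Algorithm 1 up to time $n$, take $\mathsf Z=\mathbb X\times\{-1,1\}$, with points $(x,s)$. Let $Z_p^i=(\xi_p^i,w_p^i)$ for $p\le n$ and $Z_{n+1}^i=(\widehat\xi_n^i,\widehat w_n^i)$, with their natural filtration. Let
$$Q_p^\ell F(x,s)=\frac{|\Delta g_p^\ell(x)|}{\eta_p(h_p)}\int K(x,dy)\,F\big(y,\,s\operatorname{sgn}\Delta g_p^\ell(x)\big),\tag{5}$$
with $K$ replaced by the identity kernel when $p=n$. Then $R_p=0$. For $p<n$ and a function $f$ of $x$,
$$Q_pf=\frac{h_pKf}{\eta_p(h_p)},\qquad Q_p(sf)=\frac{s\,g_pKf}{\eta_p(h_p)} .$$
Hence, for $p\le n$ and with $\rho_{-1}=1$,
$$\lambda_p(f)=\eta_p(f),\quad\lambda_p(sf)=\rho_{p-1}\pi_p(f),\quad\lambda_{n+1}(f)=\widehat\eta_n(f),\quad\lambda_{n+1}(sf)=\rho_n\widehat\pi_n(f).\tag{6}$$

## 3. Strong Law of Large Numbers

**Theorem 1.** *Let Assumption 2 hold, let $\varphi$ not be $\nu$-a.e. constant, and let $(T_N)$ be $A$-regular times. Put $\mathcal E_N=\max_{n\le T_N}|\widehat\pi_n^N(\varphi)-\widehat\pi_n(\varphi)|$.*

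*(i) For $0<t\le1$, $\ \mathbb P(\mathcal E_N>t)\le C\exp(-cN\rho_{T_N}^2t^2)$.*

*(ii) $\mathcal E_N\to0$ in probability if and only if $N\rho_{T_N}^2\to\infty$.*

*(iii) If $\sum_N\exp(-\kappa N\rho_{T_N}^2)<\infty$ for every $\kappa>0$, then $\mathcal E_N\to0$ almost surely. If the runs for different $N$ are independent, this condition is also necessary.*

The numerator and denominator of the estimate, divided by $S$, fluctuate by $O(N^{-1/2})$ even at very late times. The denominator is centred at $\rho_n$, which decays exponentially. Three lemmas make this precise.

For $G\in\{g,h\}$ and $p\le n$, put
$$K^G_{p,n}f(x)=\mathbb E\Big[f(X_n)\prod_{q=p}^{n-1}G_q(X_q)\,\Big|\,X_p=x\Big],\qquad\theta_{p,n}=\exp\Big(-\varepsilon^4\sum_{q=p+1}^n\delta_q\Big).$$

**Lemma 1.** *Under Assumption 2, for $p\le n$:*

*(a) $\sup K^G_{p,n}1\le\varepsilon^{-2}\beta_p\inf K^G_{p,n}1$.*

*(b) $\operatorname{osc}(K^G_{p,n}f/K^G_{p,n}1)\le(1-\varepsilon^2)^{n-p}\operatorname{osc}f$, where $\operatorname{osc}f=\sup f-\inf f$.*

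*(c) $\rho_n\le\varepsilon^{-2}\theta_{p,n}\rho_p$, and for all $x$,*
$$\mathbb E\Big[\prod_{q=p+1}^ng_q(X_q)\,\Big|\,X_p=x\Big]\le\theta_{p,n}\,\mathbb E\Big[\prod_{q=p+1}^nh_q(X_q)\,\Big|\,X_p=x\Big].$$

The second lemma controls the positions of the particles.

**Lemma 2.** *Let Assumption 2 hold and let $G\in\{g,h\}$. Consider a scheme whose particles have an $\mathbb X$-valued component with initial law $\pi_0$. Suppose that, for $p<n$ and all bounded functions $f$ of that component,*
$$Q_pf=G_pKf/\lambda_p(G_p),\qquad\|U_p(f)\|_r+\|R_p(f)\|_r\le\omega_p\|f\| .$$
*Then, for such $f$,*
$$\|e_n(f)\|_r\le4\varepsilon^{-2}\|f\|\sum_{p=1}^n(1-\varepsilon^2)^{n-p}\beta_p\beta_{p-1}\omega_{p-1}.$$

The third lemma includes the signs.

**Lemma 3.** *Consider the scheme (5), a bounded function $F$ and $p\le n+1$.*

*(a) $\|e_p(F)\|_2\le C_n\|F\|/\sqrt N$, where $C_n$ depends on the model, $(c_\ell)$ and $n$.*

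*(b) If Assumption 2 holds and $T\ge n$ is $A$-regular, then $\|e_p(F)\|_r\le C(2+T-p)^C\sqrt{r/N}\,\|F\|$ for all $r\ge1$.*

### 3.1. Proofs for the Strong Law of Large Numbers

**Proof of Lemma 1.** For bounded $H>0$, Assumption 2 gives
$$\sup KH\le\varepsilon^{-2}\inf KH,\qquad\frac{K(x,dy)H(y)}{KH(x)}\ge\varepsilon^2\,\frac{\nu(dy)H(y)}{\nu(H)} .\tag{7}$$
The first inequality gives (a), because $K^G_{p,n}1=G_pK(K^G_{p+1,n}1)$ for $p<n$. The map $f\mapsto K^G_{p,n}f/K^G_{p,n}1$ is a product of $n-p$ Markov kernels of the form in (7). Each contracts oscillations by the factor $1-\varepsilon^2$, which gives (b).

Denote the two conditional expectations in (c) by $H_p^g$ and $H_p^h$. By (7), $\sup H_q^h\le\varepsilon^{-2}\inf H_q^h$. Therefore
$$K\big((h_q-g_q)H_q^h\big)\ge\varepsilon\,\delta_q\,\nu(h_q)\inf H_q^h\ge\varepsilon^4\delta_q\,K(h_qH_q^h).$$
Thus $K(g_qH_q^h)\le(1-\varepsilon^4\delta_q)H_{q-1}^h$, and backward induction gives $H_p^g\le\theta_{p,n}H_p^h$. Finally,
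$$\rho_n/\rho_p=\widehat\pi_p(H_p^g)/\widehat\eta_p(H_p^h)\le\varepsilon^{-2}\theta_{p,n}.\qquad\square$$

For the scheme (5), parts (a) and (c) and the identity $\lambda_p(Q_{p,m}1)=1$ give
$$\|Q_{p,m}1\|\le\varepsilon^{-2}\beta_p,\qquad\|Q_{p,m}(sf)\|\le\varepsilon^{-2}\beta_p\theta_{p,m-1}\|f\|,\qquad p<m\le n+1.\tag{8}$$
Also $\|Q_p^\ell F\|\le\beta_p\|F\|$.

**Proof of Lemma 2.** We work with the marginals on $\mathbb X$. For $1\le p\le n$, let
$$\mu_p=\lambda_p^N,\qquad\mu_p'=\lambda_{p-1}^NQ_{p-1}/\lambda_{p-1}^N(Q_{p-1}1).$$
Then
$$\lambda_{p-1}^N(Q_{p-1}1)\,(\mu_p-\mu_p')=U_{p-1}+R_{p-1}-U_{p-1}(1)\mu_p .$$
Since $Q_{p-1}1\ge1/\beta_{p-1}$, we have $\|(\mu_p-\mu_p')(f)\|_r\le2\beta_{p-1}\omega_{p-1}\|f\|$ for every bounded $f$.

Let $H=K^G_{p,n}1$. By Lemma 1(b), subtracting a constant from $K^G_{p,n}f/H$ gives a function $\psi$ with $\|\psi\|\le(1-\varepsilon^2)^{n-p}\|f\|$. The error $e_n(f)$ is the telescoping sum over $p$ of
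$$\frac{\mu_p(H\psi)}{\mu_p(H)}-\frac{\mu_p'(H\psi)}{\mu_p'(H)}=\frac1{\mu_p(H)}\Big[(\mu_p-\mu_p')(H\psi)-\frac{\mu_p'(H\psi)}{\mu_p'(H)}(\mu_p-\mu_p')(H)\Big].$$
By Lemma 1(a), this term has $L^r$ norm at most $4\varepsilon^{-2}\beta_p\beta_{p-1}\omega_{p-1}\|\psi\|$. $\square$

**Proof of Lemma 3.** Part (a) follows by induction from (3) and (4), since $|\lambda_{p+1}^N(F)|\le\|F\|$.

For (b), put $\tau_p=2+T-p$ and first let $p\le n$. For functions of $x$ alone, the claim follows from Lemma 2 with $G=h$, together with (2) and (4). Since $Q_p1$ is such a function, (3) gives
$$\|m_p(1)-1\|_r\le C\tau_p^C\sqrt{r/N}.$$

Iterating (3),
$$e_p(sf)=\sum_{q<p}\big[U_q-(m_q(1)-1)\lambda_{q+1}^N\big]\big(Q_{q+1,p}(sf)\big).$$
By (2), $\theta_{q,T}\le Ce^{-c\tau_q}$. Since $0\le\delta_j\le1$, it follows that $\theta_{q,p}\le C\min(1,e^{\tau_p-c\tau_q})$. Hence (8) yields
$$\|e_p(sf)\|_r\le C\sqrt{r/N}\,\|f\|\sum_{q<p}\tau_q^C\min(1,e^{\tau_p-c\tau_q}).$$
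The terms with $\tau_q\le2\tau_p/c$ sum to at most a constant times a power of $\tau_p$. The others sum to at most $\sum_jj^Ce^{-cj/2}\le C$.

Every $F$ can be written as $f+sf'$ with $\|f\|,\|f'\|\le\|F\|$, so (b) holds for $p\le n$. One more application of (3) covers $p=n+1$. $\square$

**Proof of Theorem 1.** Write $T=T_N$ and $\tau_n=2+T-n$. For $n\le T$, let $\bar\varphi=\varphi-\widehat\pi_n(\varphi)$ and
$$\Lambda=(\Lambda_0,\Lambda_1)=\frac1S\sum_i\widehat w_n^i\big(1,\bar\varphi(\widehat\xi_n^i)\big).\tag{9}$$
The error at time $n$ is $\Lambda_1/\Lambda_0$. By (6), Hoeffding's inequality and Lemma 3(b),
$$\|\Lambda-(\rho_n,0)\|_r\le C\tau_n^C\sqrt{r/N}\qquad\text{for all }r\ge1,$$
so this vector has sub-Gaussian tails. If $|\Lambda-(\rho_n,0)|\le\rho_nt/2$, then $|\Lambda_1/\Lambda_0|\le t$. Lemma 1(c) gives $\rho_n\ge c\rho_Te^{c\tau_n}$. Therefore
$$\mathbb P(\mathcal E_N>t)\le C\sum_{n\le T}\exp\big(-cN\rho_n^2t^2\tau_n^{-C}\big)\le C\sum_{j\ge1}\exp\big(-cN\rho_T^2t^2j\big).$$
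This proves (i) when $N\rho_T^2t^2\ge1$, and otherwise (i) is trivial. Sufficiency in (ii) follows, and sufficiency in (iii) follows by the Borel–Cantelli lemma.

For necessity we use Theorem 2, whose proof does not use Theorem 1. Let $m=\sqrt N\rho_T$ and suppose $\rho_T\le1/2$. The vector $W$ of Theorem 2 then has covariance between $cI$ and $CI$. For $t\le1$, the event $\{|W_0|\le1,\ tm+1<W_1\le tm+2\}$ implies $|W_1|>t|m+W_0|$. Hence
$$\mathbb P\big(|\widehat\pi_T^N(\varphi)-\widehat\pi_T(\varphi)|>t\big)\ge c\,e^{-Ct^2m^2}-CN^{-1/2}.\tag{10}$$
If $m$ stays bounded along a subsequence, then $\rho_T\to0$ along it, and (10) rules out convergence in probability.

Suppose finally that $\sum_Ne^{-\kappa m^2}=\infty$ for some $\kappa>0$. The sum over those $N$ with $\kappa m^2\le2\log N$ still diverges. Choose $t$ so that $Ct^2\le\kappa/8$ in (10). For all large such $N$ we have $\rho_T\le1/2$ and $e^{-\kappa m^2/8}\ge N^{-1/4}$, so the probability in (10) is at least $c\,e^{-\kappa m^2/8}$. The second Borel–Cantelli lemma shows that $\mathcal E_N>t$ infinitely often. $\square$

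## 4. Central Limit Theorem

Fix $n$ and consider the scheme (5). With $\bar\varphi=\varphi-\widehat\pi_n(\varphi)$ and $F(x,s)=(s-\rho_n,\ s\bar\varphi(x))$, define the $2\times2$ matrix
$$\Sigma_n=\frac1{\bar c}\operatorname{Cov}_{\lambda_{n+1}}(F)+\sum_{p=0}^n\sum_{\ell=0}^L\frac1{c_\ell}\operatorname{Cov}_{\lambda_p}\big(Q_p^\ell Q_{p+1,n+1}F\big).$$

**Theorem 2.** *Let $(W_0,W_1)\sim\mathcal N(0,\Sigma_n)$. The bounds*
$$d_K\Big(\widehat\pi_n^N(\varphi)-\widehat\pi_n(\varphi),\ \frac{W_1}{\sqrt N\rho_n+W_0}\Big)\le\frac C{\sqrt N},\qquad N\ge1,\tag{11}$$
$$\|\Sigma_n\|\le C,\qquad\operatorname{Var}W_1\ge c,\qquad\Sigma_n\ge c(1-\rho_n)I$$
*hold in each of the following cases.*

*(i) $\varphi$ is not $\widehat\pi_n$-a.e. constant. Here the constants depend on the model, $(c_\ell)$, $\varphi$ and $n$.*

*(ii) Assumption 2 holds, $\varphi$ is not $\nu$-a.e. constant, and $n$ is $A$-regular. Here the constants do not depend on $n$.*

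The order $N^{-1/2}$ cannot be improved in general: for $L=0$ and an indicator $\varphi$, the estimate lies on a lattice of mesh $1/N$. The two extreme regimes of (11) are as follows.

**Corollary 1.** *In either case of Theorem 2,*
$$d_K\Big(\sqrt N\rho_n\big(\widehat\pi_n^N(\varphi)-\widehat\pi_n(\varphi)\big),\,W_1\Big)\le\frac C{\sqrt N\rho_n}.\tag{12}$$
*If $\rho_n\le1/2$, then $W_1/W_0$ is a Cauchy variable with scale in $[c,C]$, and*
$$d_K\big(\widehat\pi_n^N(\varphi)-\widehat\pi_n(\varphi),\,W_1/W_0\big)\le C\big(N^{-1/2}+\sqrt N\rho_n\big).\tag{13}$$

For fixed $n$, (12) is the central limit theorem of [14] with a rate. It identifies the asymptotic variance as $\operatorname{Var}(W_1)/\rho_n^2$, which in case (ii) has exact order $\rho_n^{-2}$.

**Corollary 2.** *Let Assumption 2 hold and let $\varphi$ not be $\nu$-a.e. constant. Suppose that $g_n^\ell=g^\ell(\cdot,Y_n)$ for jointly measurable $g^\ell$ and a stationary ergodic sequence $(Y_n)$. Suppose that $\beta_0$ is a random variable with a finite moment of some positive order, and that $\mathbb P(\delta_0>0)>0$. Then $-n^{-1}\log\rho_n\to\alpha$ almost surely, for a constant $\alpha\in(0,\infty)$. For deterministic times $n=T_N$:*

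*(i) If $\limsup T_N/\log N<1/(2\alpha)$, then $\mathcal E_N$ and the distance in (12) tend to zero in probability.*

*(ii) If $\liminf T_N/\log N>1/(2\alpha)$, then the distance in (13) tends to zero in probability, and the estimate is inconsistent.*

*The distances are computed conditionally on the observations.*

The moment condition holds, for example, when the data are a bounded function of the signal plus Gaussian noise and each level uses a bounded approximation of that function.

**Remark 2.** Even an accurate approximation can give a short horizon. If $L=1$ and $g_n^0=1.025\,g_n$, then $\rho_n=1.05^{-(n+1)}$. For $N=10^4$, the quantity $\sqrt N\rho_n$ falls below one within 100 steps.

Theorem 2 follows from a result on general schemes, which we use again in Section 5. Fix a horizon $n$ and bounded functions $\Psi_n^\ell:\mathsf Z\to\mathbb R^2$ such that $\mu:=\lambda_n(\sum_\ell\Psi_n^\ell)=(\mu_0,0)$. Define
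$$\Lambda=\sum_\ell\frac1{N_\ell}\sum_{i\in P_\ell}\Psi_n^\ell(Z_n^i),\qquad F_p=Q_{p,n}\Big(\sum_\ell\Psi_n^\ell-\mu\Big),$$
$$\Psi_p^\ell=Q_p^\ell F_{p+1}\quad(p<n),\qquad\Gamma_p=\sum_\ell c_\ell^{-1}\operatorname{Cov}_{\lambda_p}(\Psi_p^\ell)\quad(p\le n).$$
Coordinates in $\mathbb R^2$ are indexed by $0$ and $1$.

**Proposition 1.** *Let $B\ge1$ and $B_p=B(1+n-p)^B$. Suppose that, for all bounded $F$ and all $\ell$,*
$$\|e_p(F)\|_2\le B_p\|F\|/\sqrt N,\qquad\|\Psi_p^\ell\|\le Be^{-(n-p)/B}\qquad(p\le n),$$
$$\|Q_p^\ell F\|\le B_p\|F\|,\qquad\mathbb E\|R_p\|\le B/N\qquad(p<n).$$
*Suppose also that either (a) $\Gamma_n\ge I/B$, or (b) $\mu_0\ge1/B$ and $(\Gamma_n)_{11}\ge1/B$. Let $W\sim\mathcal N(0,\sum_{p\le n}\Gamma_p)$. Then $\|\sum_p\Gamma_p\|\le C$ and*
$$d_K\Big(\frac{\Lambda_1}{\Lambda_0},\ \frac{W_1}{\sqrt N\mu_0+W_0}\Big)\le\frac C{\sqrt N},$$
*where $C$ depends only on $B$ and $(c_\ell)$.*

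The $\delta$-method is unavailable when $\mu_0=O(N^{-1/2})$. We instead approximate the pair $\Lambda$ on convex sets, using the last sampling step to smooth their indicators.

### 4.1. Proofs for the Central Limit Theorem

**Proof of Proposition 1.** The bound on $\sum_p\Gamma_p$ follows from the decay of $\|\Psi_p^\ell\|$.

*Step 1: expansion.* Put
$$M_p=\sqrt N\sum_\ell\frac1{N_\ell}\sum_{i\in P_\ell}\big(\Psi_p^\ell(Z_p^i)-\lambda_p^N(\Psi_p^\ell)\big).$$
Then $M_p=\sqrt NU_p(F_{p+1})$ for $p<n$, and $\sqrt N(\Lambda-\mu)=M_n+\sqrt Ne_n(F_n)$. Since $\lambda_p(F_p)=0$ for every $p$, iterating (3) gives
$$\sqrt N(\Lambda-\mu)=\sum_{p\le n}M_p+\mathcal R,\qquad\mathcal R=\sqrt N\sum_{p<n}\big[R_p(F_{p+1})-(m_p(1)-1)\,e_{p+1}(F_{p+1})\big].\tag{14}$$
The remainder $\mathcal R$ is $\mathcal F_{n-1}$-measurable. By (3) and (4), $\|m_p(1)-1\|_2\le CB_p^2/\sqrt N$. Moreover $\|F_p\|\le Ce^{-(n-p)/B}$. The Cauchy–Schwarz inequality therefore gives $\mathbb E|\mathcal R|\le C/\sqrt N$.

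Split the particles into $N$ groups, each containing $c_\ell$ particles of every level $\ell$. Given $\mathcal F_{p-1}$, this writes $M_p$ as $N^{-1/2}$ times a sum of $N$ iid centred vectors. These vectors are bounded by $Ce^{-(n-p)/B}$ and have covariance $\Gamma_p^N=\sum_\ell c_\ell^{-1}\operatorname{Cov}_{\lambda_p^N}(\Psi_p^\ell)$. The hypothesis on $e_p$ gives
$$\mathbb E\|\Gamma_p^N-\Gamma_p\|\le CB_pe^{-2(n-p)/B}/\sqrt N.\tag{15}$$

*Step 2: convex sets.* Assume (a). Let $\mathcal C$ be a convex Borel set, and let $\chi(v)=\mathcal N(v,\Gamma_n)(\mathcal C)$. Differentiating the Gaussian density shows that the derivatives of $\chi$ up to order three are bounded by $C$.

By (15), the event $\|\Gamma_n^N-\Gamma_n\|\le1/(2B)$ has probability at least $1-C/\sqrt N$. On this event, apply Theorem A to $M_n$ given $\mathcal F_{n-1}$. On the same event, Pinsker's inequality gives
$$\|\mathcal N(0,\Gamma_n^N)-\mathcal N(0,\Gamma_n)\|\le C\|\Gamma_n^N-\Gamma_n\|.$$
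Taking expectations and using the bound on $\mathcal R$,
$$\mathbb P\big(\sqrt N(\Lambda-\mu)\in\mathcal C\big)=\mathbb E\chi\Big(\sum_{p<n}M_p+\mathcal R\Big)+O(N^{-1/2})=\mathbb E\chi\Big(\sum_{p<n}M_p\Big)+O(N^{-1/2}).$$

Now replace $M_{n-1},\dots,M_0$, in this order, by independent $\mathcal N(0,\Gamma_p)$ vectors. When $M_p$ is replaced, the test function is a Gaussian convolution of $\chi$ with an $\mathcal F_{p-1}$-measurable shift, so it has the same derivative bounds. Exchange the $N$ summands one at a time, as in Lindeberg's method. A third order Taylor expansion bounds the change in the expectation by
$$C\,\mathbb E\|\Gamma_p^N-\Gamma_p\|+Ce^{-3(n-p)/B}/\sqrt N .$$
Summing over $p$ with (15), we obtain
$$\sup_{\mathcal C\text{ convex}}\big|\mathbb P\big(\sqrt N(\Lambda-\mu)\in\mathcal C\big)-\mathbb P(W\in\mathcal C)\big|\le C/\sqrt N.\tag{16}$$
The same proof works in dimension one. Without assuming (a), it gives (16) for the projections $z\cdot\sqrt N(\Lambda-\mu)$ and $z\cdot W$, whenever $|z|\le2$ and $z^T\Gamma_nz\ge1/(2B)$.

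*Step 3: the ratio.* The set $\{v:v_0\ne0,\ v_1/v_0\le t\}$ is a disjoint union of two convex sets. In case (a), the convex set $\{v_0=0\}$ is null for the Gaussian law. So (16) proves case (a).

In case (b), choose a constant $t_0\in(0,1]$ such that $z=(-t,1)$ satisfies $z^T\Gamma_nz\ge1/(2B)$ for $|t|\le t_0$. For these $t$, the one-dimensional bound gives
$$\mathbb P(\Lambda_1\le t\Lambda_0)=\mathbb P\big(W_1\le t(\sqrt N\mu_0+W_0)\big)+O(N^{-1/2}).$$
By (14), $\mathbb E|\Lambda-\mu|\le C/\sqrt N$, and also $\mathbb E|W|\le C$. Since $\mu_0\ge1/B$, outside events of probability $C/\sqrt N$ both denominators are positive and both ratios lie in $(-t_0,t_0)$. This proves the bound for all $t$. $\square$

**Proof of Theorem 2.** Apply Proposition 1 to the scheme (5), with horizon $n+1$ and
$$\Psi_{n+1}^\ell(x,s)=(c_\ell/\bar c)\,s\,(1,\bar\varphi(x)).$$
Then $\Lambda$ is given by (9), $\mu=(\rho_n,0)$ and $\sum_p\Gamma_p=\Sigma_n$. We have $R_p=0$, and Lemma 3 gives the bound on $e_p$.

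In case (i), the hypotheses on $Q_p^\ell$ and $\Psi_p^\ell$ hold for large $B$, because finitely many bounded objects are involved. In case (ii), (8) and Lemma 1(c) give
$$\|F_p\|\le C\beta_p(\theta_{p,n}+\rho_n)\le C\beta_p\theta_{p,n},\qquad p\le n.$$
Together with (2) and $\|Q_p^\ell F\|\le\beta_p\|F\|$, this gives both hypotheses with $B$ independent of $n$.

It remains to check nondegeneracy. Since $\lambda_{n+1}$ is a positive measure, (6) implies $\rho_n\widehat\pi_n\le\widehat\eta_n$. For $\psi=z_0+z_1\bar\varphi$, it follows that
$$\bar c\,z^T\Gamma_{n+1}z=\widehat\eta_n(\psi^2)-\rho_n^2\,\widehat\pi_n(\psi)^2\ge(1-\rho_n)\,\widehat\eta_n(\psi^2),\qquad\bar c\,(\Gamma_{n+1})_{11}=\widehat\eta_n(\bar\varphi^2).$$
The quadratic form $z\mapsto\widehat\eta_n(\psi^2)$ has trace at most $5$ and determinant $\operatorname{Var}_{\widehat\eta_n}(\varphi)$. This variance is positive in case (i). In case (ii) it is at least $(\varepsilon/A)\operatorname{Var}_\nu(\varphi)$, because $\widehat\eta_n\ge(\varepsilon/\beta_n)\nu$.

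Thus $\Gamma_{n+1}\ge c(1-\rho_n)I$ and $(\Gamma_{n+1})_{11}\ge c$. Alternative (a) holds when $\rho_n\le1/2$, and alternative (b) holds otherwise. The lower bounds on $\Sigma_n$ follow from $\Sigma_n\ge\Gamma_{n+1}$. $\square$

**Proof of Corollary 1.** Let $m=\sqrt N\rho_n\le\sqrt N$. Let $\sigma(x)$ be the standard deviation of $W_1-xW_0/m$, and let $\Phi$ be the standard normal distribution function. Up to an error $\mathbb P(W_0\le-m)\le C/m$,
$$\mathbb P\Big(\frac{mW_1}{m+W_0}\le x\Big)=\Phi\big(x/\sigma(x)\big).$$
We have $\sigma(0)\in[c,C]$ and $|\sigma(x)-\sigma(0)|\le C|x|/m$. For $|x|\le cm$ with $c$ small, therefore,
$$|\Phi(x/\sigma(x))-\Phi(x/\sigma(0))|\le Cx^2e^{-cx^2}/m\le C/m.$$
Monotonicity of distribution functions and the normal tail bound extend the comparison to $|x|>cm$. With (11), this proves (12).

If $\rho_n\le1/2$, then $cI\le\Sigma_n\le CI$. Shifting $W$ by $(m,0)$ changes its law by at most $Cm$ in total variation, which gives (13). Regressing $W_1$ on $W_0$ shows that $W_1/W_0$ is Cauchy with scale $\sqrt{\det\Sigma_n}/\operatorname{Var}W_0$. $\square$

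**Proof of Corollary 2.** Let $\varrho_{p,n}=\nu(K^g_{p,n}1)/\nu(K^h_{p,n}1)$. For $p<m<n$, Assumption 2 shows that $\nu(K^G_{p,n}1)$ is within a factor $\varepsilon^{\pm1}$ of $\nu(K^G_{p,m}1)\,\nu(K^G_{m,n}1)$. Hence $-\log(\varepsilon^2\varrho_{p,n})$ is nonnegative and subadditive. It is integrable because $\mathbb E\log\beta_0<\infty$.

Since $\rho_n$ is within a factor $\varepsilon^{\pm2}$ of $\varrho_{0,n+1}$, Kingman's theorem gives a finite constant limit $\alpha$. Lemma 1(c) and Birkhoff's theorem give $\alpha\ge\varepsilon^4\,\mathbb E\delta_0>0$.

Extend $(\beta_n,\delta_n)$ to a two-sided stationary sequence. By the moment condition, the Borel–Cantelli lemma and Birkhoff's theorem, there is almost surely a finite $A$ such that
$$\beta_{-j}\le A(1+j)^A\quad\text{and}\quad\sum_{q=-j}^0\delta_q\ge j/A-A\qquad\text{for all }j\ge0.$$
By stationarity, $\inf_n\mathbb P(n\text{ is }A\text{-regular})\to1$ as $A\to\infty$.

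Almost surely, $\sqrt N\rho_{T_N}$ tends to infinity in case (i) and to zero in case (ii). Apply Theorem 1(i) and Corollary 1 on the event that $T_N$ is $A$-regular. Then let $N\to\infty$, followed by $A\to\infty$. $\square$

## 5. Long Term Stability

In this section Assumption 2 holds and $\sup_n\beta_n\le b<\infty$. No condition is placed on $\delta_n$, and constants depend on $b$ in place of $A$. Multiplying all the likelihoods at time $n$ by a common constant, we may assume
$$1\le g_n\le h_n\le b.$$

We keep the initialisation and step 1 of Algorithm 1, and write
$$\widetilde\pi_n^N(\varphi)=\frac{\sum_i\widetilde w_n^i\varphi(\xi_n^i)}{\sum_i\widetilde w_n^i},\qquad f_n(y)=\sum_i\widetilde w_n^i\,k(\xi_n^i,y).$$
The modification proposed in the concluding section of [14] samples from the total variation of $f_n\nu/\nu(f_n)$.

**Algorithm 2.** Replace steps 2 and 3 by the following. Draw the $\xi_{n+1}^i$ independently with density proportional to $|f_n|$, and set
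$$w_{n+1}^i=\operatorname{sgn}f_n(\xi_{n+1}^i)\,\operatorname{sgn}\nu(f_n),$$
where $\operatorname{sgn}0=1$. If $f_n=0$ $\nu$-a.e., draw from $\nu$ with positive signs.

**Theorem 3.** *Algorithm 2 satisfies the following for all $n$ and $N$.*

*(i) $\mathbb P(w_n^i=-1\text{ for some }i)\le Ce^{-c\sqrt N}$.*

*(ii) $\big\||\widetilde\pi_n^N(\varphi)-\widehat\pi_n(\varphi)|\wedge1\big\|_r\le C_r/\sqrt N$ for every $r\ge1$.*

*(iii) If $\varphi$ is not $\nu$-a.e. constant, there are $\sigma_n^2\in[c,C]$, not depending on $N$, such that*
$$d_K\Big(\sqrt N\big(\widetilde\pi_n^N(\varphi)-\widehat\pi_n(\varphi)\big),\ \mathcal N(0,\sigma_n^2)\Big)\le C/\sqrt N .$$

Taking $r>2$ in (ii) gives almost sure convergence along every sequence of times $n=T_N$. The truncation at $1$ can be dropped if the estimate is clipped to $[-1,1]$.

It is easy to see that a positive sample is likely to remain positive for one step. Over an unbounded horizon, however, rare steps may produce many negative particles, and the algorithm has no reset. The following lemma shows that it recovers by itself. Let $q_n$ be the conditional probability that $w_n^1=-1$, given the particles before time $n$.

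**Lemma 4.** *For each $d\in(0,1/2]$, $\ \sup_n\mathbb P(q_n\ge d)\le Ce^{-c\sqrt N}$, with constants that also depend on $d$.*

Algorithm 2 has quadratic cost because each evaluation of $f_n$ takes $S$ operations. The next algorithm never evaluates $f_n$. We now allow arbitrary sample sizes $N_\ell\ge1$, with sum $S$. Let $V_\ell\in(0,b^2]$ satisfy $\nu((\Delta g_n^\ell)^2)\le V_\ell$ for all $n$, and put
$$\varsigma^2=\sum_\ell\frac{V_\ell}{N_\ell},\qquad J=\lceil\varsigma^{-2}\rceil,\qquad\kappa=\frac{\varepsilon^2}{8b},$$
$$D_n=\sum_i|\widetilde w_n^i|,\qquad u_n(y)=\sum_i|\widetilde w_n^i|\,k(\xi_n^i,y).$$

**Algorithm 3.** Keep all signs $w_n^i$ equal to $1$. Generate each $\xi_{n+1}^i$ independently as follows.

1. Propose $y$ with density $u_n/D_n$, by one resampling draw and one mutation.
2. If $\sum_j\widetilde w_n^j<2\kappa D_n$, accept $y$.
3. Otherwise run the procedure of Theorem B with the following coin: draw $j$ with probability proportional to $|\widetilde w_n^j|k(\xi_n^j,y)$, and report heads if $\widetilde w_n^j<0$. If the procedure returns $1$ within $J$ tosses, go back to step 1. If not, stop it and accept $y$.

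The coin shows heads with probability $\frac12(1-f_n(y)/u_n(y))$. The procedure doubles this probability, so $y$ is typically accepted with probability close to $f_n(y)/u_n(y)$. Rejected proposals require no likelihood evaluations.

**Theorem 4.** *For Algorithm 3 there is a constant $C$, depending only on $\varepsilon$ and $b$, such that for all $L$ and $(N_\ell)$,*
$$\sup_n\mathbb E\big[|\widetilde\pi_n^N(\varphi)-\widehat\pi_n(\varphi)|^2\wedge1\big]\le C\sum_{\ell=0}^L\frac{V_\ell}{N_\ell}.$$
*Each time step uses $N_\ell$ evaluations of $\Delta g_n^\ell$ and, on average, at most $CS$ other operations (random draws, evaluations of $k$ and arithmetic). For $N_\ell=c_\ell N$, parts (ii) and (iii) of Theorem 3 hold with the same $\sigma_n^2$.*

**Remark 3.** This gives a complexity theorem in the sense of [11]. Let an evaluation of $\Delta g_n^\ell$ cost $\mathsf C_\ell\ge1$, and let $t>0$. The choice
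$$N_\ell=\Big\lceil t^{-2}\sqrt{V_\ell/\mathsf C_\ell}\,\sum_j\sqrt{V_j\mathsf C_j}\Big\rceil$$
gives $\varsigma\le t$. The error is then $O(t)$ at every time, at an expected cost per step of order
$$t^{-2}\Big(\sum_\ell\sqrt{V_\ell\mathsf C_\ell}\Big)^2+\sum_\ell\mathsf C_\ell .$$
The allocation does not depend on $\varphi$.

### 5.1. Proofs for Long Term Stability

Let $\mathcal F_p$ be generated by the particles up to time $p$.

**Proof of Lemma 4.** Define the signed measure $\gamma_p(\psi)=\mathbb E[w_p^1\psi(\xi_p^1)\mid\mathcal F_{p-1}]$. Given $\mathcal F_{p-1}$, the sign is a function of the position, so $|\gamma_p|$ is the conditional law of $\xi_p^1$. Fix $n$, and for $p\le n$ put
$$H_p=K^g_{p,n}1,\qquad a_p=\frac{|\gamma_p(H_p)|}{|\gamma_p|(H_p)}\in[0,1].$$
Then $a_0=1$. Also $a_n=1-2q_n$, because $H_n=1$ and $\gamma_n(1)\ge0$.

*Step 1: a recursion.* Let $p<n$. The conditional mean of $f_p(y)$ is $f_p^\circ(y)=\gamma_p(g_pk(\cdot,y))$. The measure $f_p^\circ H_{p+1}\nu$ is the image of $H_p\gamma_p$ under the Markov kernel in (7) with $H=H_{p+1}$. By the minorisation in (7),
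$$\nu(f_p^\circ H_{p+1})=\gamma_p(H_p),\qquad\nu(|f_p^\circ|H_{p+1})\le(1-\varepsilon^2)|\gamma_p|(H_p)+\varepsilon^2|\gamma_p(H_p)| .$$
With $\pm$ denoting the sign of $\gamma_p(H_p)$, define
$$\zeta=\pm\sqrt N\,\frac{\nu((f_p-f_p^\circ)H_{p+1})}{|\gamma_p|(H_p)},\qquad z=\frac{\nu(|f_p-f_p^\circ|H_{p+1})}{|\gamma_p|(H_p)}\ge\frac{|\zeta|}{\sqrt N}.$$
Since $\gamma_{p+1}$ is a multiple of $f_p\nu$,
$$a_{p+1}\ge\frac{|a_p+\zeta/\sqrt N|}{1-\varepsilon^2+\varepsilon^2a_p+z}.\tag{17}$$
If $f_p=0$ $\nu$-a.e., the numerator vanishes and (17) still holds.

Lemma 1(a) gives $\inf H_p\ge\inf H_{p+1}\ge c\sup H_{p+1}$. Apply Hoeffding's inequality to $f_p(y)$ for each $y$, and then Minkowski's inequality. This shows that
$$\mathbb E[z^r\mid\mathcal F_{p-1}]^{1/r}\le C\sqrt{r/N},\qquad r\ge1.$$
Thus $\zeta$ is conditionally sub-Gaussian, and it is conditionally centred. With $\vartheta=\varepsilon^2d/2$, we also have $\mathbb P(z>\vartheta/2)\le Ce^{-cN}$.

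*Step 2: mixed signs produce noise.* Work conditionally on $\mathcal F_{p-1}$, on the event $a_p\le1-d$. For a generic particle $(\xi,w)$, put
$$\psi^\ell=w\,\Delta g_p^\ell(\xi)\,KH_{p+1}(\xi)/|\gamma_p|(H_p).$$
The sum $\sum_\ell\psi^\ell=wH_p(\xi)/|\gamma_p|(H_p)$ has first absolute moment $1$ and mean $\pm a_p$. By the Cauchy–Schwarz and Minkowski inequalities,
$$\operatorname{Var}\zeta=\sum_\ell\frac{\operatorname{Var}\psi^\ell}{c_\ell}\ge\frac1{\bar c}\operatorname{Var}\Big(\sum_\ell\psi^\ell\Big)\ge\frac{1-a_p^2}{\bar c}\ge\frac d{\bar c}.\tag{18}$$
Let $\zeta'$ be an independent copy of $\zeta$. Fourth moments are bounded, so the Paley–Zygmund inequality gives $\mathbb P(|\zeta-\zeta'|\ge2c)\ge2c$. Consequently $\mathbb P(|x+\zeta|\ge c)\ge c$ for every real $x$.

*Step 3: drift.* Suppose $a_p\le1-d$, and let $x=\sqrt Na_p$. If $z\le\vartheta/2$, the denominator in (17) is at most $1-\vartheta$. Hence
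$$\sqrt Na_{p+1}\ge(1+\vartheta)|x+\zeta|\ge x+\zeta^*,\qquad\text{where }\zeta^*=\zeta+\vartheta\,(|x+\zeta|\wedge1).$$
By Step 2, $\zeta^*$ has conditional mean at least $c$. Also $|\zeta^*|\le|\zeta|+1$. Using $e^{-tv}\le1-tv+t^2v^2e^{|v|}$ for $0<t\le1$, we can fix a small constant $t>0$ such that
$$\mathbb E[e^{-t\zeta^*}\mid\mathcal F_{p-1}]\le1-c.$$

If instead $a_p>1-d$ and $z\le\vartheta/2$, then (17) gives
$$a_{p+1}\ge\frac{a_p-z}{1-\varepsilon^2+\varepsilon^2a_p+z}\ge\frac{1-d-\vartheta/2}{1-3\vartheta/2}\ge1-d .$$

Combining the cases, $v_p=\mathbb E\exp(-t\sqrt Na_p)$ satisfies
$$v_{p+1}\le(1-c)v_p+e^{-t(1-d)\sqrt N}+Ce^{-cN},\qquad v_0=e^{-t\sqrt N}.$$
Therefore $v_n\le Ce^{-t(1-d)\sqrt N}$. Markov's inequality gives
$$\mathbb P(q_n\ge d)=\mathbb P(a_n\le1-2d)\le Ce^{-td\sqrt N}.\qquad\square$$

**Proof of Theorem 3.** Take $d=\varepsilon^2/(4b)$. On $\{q_n<d\}$, for every $y$,
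$$f_n^\circ(y)\ge\varepsilon(1-d)-db/\varepsilon\ge\varepsilon/2.$$
Since $|f_n|\le C$, Lemma 4 and Hoeffding's inequality give
$$\mathbb E\,\nu(f_n^-)+\mathbb P\big(\nu(f_n)<\varepsilon/4\big)\le Ce^{-c\sqrt N}.\tag{19}$$
When $\nu(f_n)\ge\varepsilon/4$, we have $q_{n+1}\le4\nu(f_n^-)/\varepsilon$. Thus $\mathbb Eq_{n+1}\le Ce^{-c\sqrt N}$, and a union bound over the particles proves (i).

The positions form a scheme with
$$\mathsf Z=\mathbb X,\qquad\lambda_p=\pi_p,\qquad Q_p^\ell F=\Delta g_p^\ell\,KF/\pi_p(g_p).\tag{20}$$
We always have $\|R_p\|\le C$. If all signs at time $p$ are positive, then $m_p=f_p\nu/\pi_p(g_p)$. In that case $R_p=0$ if $f_p=0$ $\nu$-a.e., and otherwise
$$\|R_p\|\le\nu\Big(\Big|\frac{\nu(f_p)}{\nu(|f_p|)}|f_p|-f_p\Big|\Big)\le4\nu(f_p^-).$$
By (i) and (19),
$$\sup_p\big(\mathbb E\|R_p\|^r\big)^{1/r}\le C_r/N .\tag{21}$$

Lemma 2, (4) and (21) now give $\|e_p(F)\|_r\le C_r\|F\|/\sqrt N$ for all $p$. In the notation of Proposition 1, take
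$$\Psi_n^\ell=\Delta g_n^\ell\,(1,\bar\varphi)/\pi_n(g_n),\qquad\text{so that }\mu=(1,0).$$
Outside the event in (i), the error equals $\Lambda_1/\Lambda_0$. We have $\|\Lambda-\mu\|_r\le C_r/\sqrt N$ and
$$|\Lambda_1/\Lambda_0|\wedge1\le2|\Lambda-\mu|.\tag{22}$$
This proves (ii).

For (iii), note that $\pi_p(F_p)=0$. Each coordinate of $F_p/Q_{p,n}1$ is therefore bounded by its oscillation, and Lemma 1(a,b) gives $\|F_p\|\le C(1-\varepsilon^2)^{n-p}$. As in (18),
$$(\Gamma_n)_{11}\ge\frac{\pi_n(g_n^2\bar\varphi^2)}{\bar c\,\pi_n(g_n)^2}\ge\frac{\varepsilon\operatorname{Var}_\nu(\varphi)}{\bar c\,b^2}.$$
So Proposition 1(b) applies with $B$ independent of $n$. The argument for (12), with $m=\sqrt N$, gives (iii) with $\sigma_n^2=\sum_{p\le n}(\Gamma_p)_{11}$. $\square$

**Proof of Theorem 4.** We again use the scheme (20). Until the last paragraph, constants depend only on $\varepsilon$ and $b$. Drop the index $n$ from $f_n,u_n,D_n$, and note that
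$$\nu(f)=\sum_j\widetilde w_n^j,\qquad\nu(u)=D,\qquad|f|\le u\le D/\varepsilon .$$
Let $\mathcal G=\{y:f(y)\ge\kappa u(y)\}$, and let $a(y)$ be the probability of accepting the proposal $y$.

*Step 1: acceptance.* Suppose $\nu(f)\ge2\kappa D$. For $y\in\mathcal G$, Theorem B and Markov's inequality give
$$\frac{f(y)}{u(y)}\le a(y)\le\frac{f(y)}{u(y)}+\frac{19}{\kappa J}.\tag{23}$$
Hence
$$\nu(ua)\ge\nu(f\mathbf 1_{\mathcal G})\ge\nu(f)-\kappa D\ge\kappa D.$$
If $\nu(f)<2\kappa D$, then $a=1$. In both cases a proposal is accepted with probability at least $\kappa$, and $\lambda_{n+1}^N$ has density $ua/\nu(ua)\le1/(\varepsilon\kappa)$. The same density bound holds for $\lambda_0^N$.

*Step 2: exceptional sets.* By the density bound, $f(y)$, $\nu(f)$ and $D$ have conditional variances at most $C\varsigma^2$ given $\mathcal F_{n-1}$. Likewise $\|U_n(F)\|_2\le C\varsigma\|F\|$. The conditional means of $f(y)$ and $\nu(f)$ are at least $\varepsilon$ and $1$, and that of $D$ is at most $b$.

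Suppose $D\le2b$. Then $f(y)\ge\varepsilon/2$ implies $y\in\mathcal G$, and $\nu(f)\ge1/2$ implies $\nu(f)\ge2\kappa D$. Put
$$\mathcal I=\nu(\mathcal G^c)+\mathbf 1\{\nu(f)<2\kappa D\}\le2.$$
Chebyshev's inequality and Fubini's theorem give
$$\mathbb E\,\mathcal I+\mathbb E\big[((D-2b)^+)^2\big]\le C\varsigma^2 .\tag{24}$$

*Step 3: error.* We always have $\|R_n\|\le2D$ and $\|R_n\|\le2\nu(|ua-f|)$. Use the first bound when $\nu(f)<2\kappa D$. Otherwise use the second, with (23) on $\mathcal G$ and $|ua-f|\le2D/\varepsilon$ off $\mathcal G$. This gives
$$\|R_n\|\le CD\,(J^{-1}+\mathcal I)\le C\big(J^{-1}+\mathcal I+(D-2b)^+\big).\tag{25}$$
By (24), $\mathbb E\|R_n\|^2\le C\varsigma^2$. Lemma 2 does not involve the sample sizes, so it gives $\|e_n(F)\|_2\le C\varsigma\|F\|$ for all $n$. With $\Lambda$ as in the previous proof, $\|\Lambda-\mu\|_2\le C\varsigma$. Now (22) gives the error bound.

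*Step 4: cost.* An alias table [22] for the weights $|\widetilde w_n^j|$ takes $O(S)$ operations to build and $O(1)$ per draw. To toss the coin, draw $j$ from this table and keep it with probability $\varepsilon k(\xi_n^j,y)$, repeating until an index is kept. This takes at most $\varepsilon^{-2}$ trials on average.

Given $\mathcal F_n$, the mean number of tosses per proposal is at most $19/\kappa+J\nu(\mathcal G^c)/\varepsilon$. The mean number of proposals is at most $S/\kappa$. By Wald's identity and (24), the expected cost is at most
$$CS\big(1+J\min(1,C\varsigma^2)\big)\le CS.$$

Finally, let $N_\ell=c_\ell N$. Using Hoeffding's inequality in Step 2 gives $\mathbb E\,\mathcal I+\mathbb P(D>2b)\le Ce^{-cN}$. Also $D\le(L+1)b$ and $J\ge cN$. So (25) implies (21), and the rest of the proof of Theorem 3 applies unchanged. $\square$

## 6. Conclusions

Under strong mixing and condition (2), MLBPF is consistent exactly as long as $N\rho_n^2\to\infty$, and it is asymptotically normal throughout that range. Beyond it, the error is of order one and approximately Cauchy. For ergodic data, doubling the sample size extends the useful horizon by only about $\log2/(2\alpha)$ steps. Sampling from the marginal predictive measure removes this limit, and Algorithm 3 does so at linear cost with the same number of likelihood evaluations.

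Some limitations remain. Assumption 2 essentially requires a compact state space. It excludes the random walk signals in the experiments of [14], to which only the fixed time results apply. As in the theory of [14], approximations fitted to the current particles are not covered. Algorithm 3 needs the transition density and known values of $\varepsilon$, $b$ and $V_\ell$. Its constants have not been optimised, and we have not tested it numerically.

## Appendix: Two auxiliary results

**Theorem A** (Bentkus [1]). *Let $\zeta_1,\dots,\zeta_N$ be iid centred vectors in $\mathbb R^d$ with invertible covariance $\Gamma$. For every convex Borel set $\mathcal C$,*
$$\Big|\mathbb P\Big(N^{-1/2}\sum_j\zeta_j\in\mathcal C\Big)-\mathcal N(0,\Gamma)(\mathcal C)\Big|\le400\,d^{1/4}\,\frac{\mathbb E|\Gamma^{-1/2}\zeta_1|^3}{\sqrt N}.$$

**Theorem B** (Huber [16, Theorem 1], with multiplier $2$). *For each $\kappa\in(0,1)$ there is a randomised procedure that tosses a coin of unknown heads probability $p$ and has the following property. If $2p\le1-\kappa$, it returns a Bernoulli$(2p)$ variable after at most $19/\kappa$ tosses on average.*

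The procedure performs a bounded number of operations per toss.
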